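\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hn}[1]{[\![#1]\!]}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\On}{O}

\begin{document}

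\title{Synchronization over real algebraic groups\\ via data-dependent compactification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compactification reduces synchronization over a non-compact group to synchronization over a compact one. We let the compactification depend on the data: a frame is chosen at each vertex so as to bring the measurements close to a maximal compact subgroup. We determine the real linear algebraic groups for which this can be done in polynomial time with a constant-factor loss, when the cost is an $\ell_p$ norm of the residuals $g_i^{-1}g_{ij}g_j$, $1\le p<\infty$. The answer is an explicit condition on the Lie algebra, the same for all $p$. It holds for the reductive, Cartan motion, similarity and affine groups. Over these groups, one call to a compact solver suffices, on every graph. For least squares over a reductive group the loss is a factor below $6$ in every dimension, up to an arbitrarily small additive error. For every group that violates the condition, including the Heisenberg, Galilei and Poincar\'e groups, every constant factor is NP-hard to achieve, assuming the Unique Games Conjecture.
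\end{abstract}

\section{Introduction}\label{sec:intro}

In synchronization over a group $G$, we are given noisy measurements $g_{ij}$ of some of the ratios $g_ig_j^{-1}$, and we look for elements $g_i\in G$ that fit them. Exact measurements can be propagated along a spanning tree. Noisy ones have to be balanced against each other, which leads to a non-convex optimization problem.

For compact groups this problem comes with spectral methods, semidefinite relaxations and robust variants, and with guarantees for them \cite{Singer,BSS,WangSinger}. Applications, however, also involve rigid motions, similarities, homographies and Galilean transformations \cite{AF,FastSync}. These groups are not compact, and most of the compact theory does not apply to them.

\"Ozye\c{s}il, Sharon and Singer \cite{OSS} proposed to close this gap by \emph{compactification}: convert the data into data over a compact group, call any compact solver, and convert the answer back. They carried this out for Cartan motion groups, by applying a group contraction map to each measurement. Their map is only approximately multiplicative, so it distorts even exact data, and its parameter must grow with the size of the translations. They conclude by calling for a broader understanding of the power of compactification, with general Lie groups in view. We take up the basic question behind this program. Which non-compact synchronization problems can be reduced to compact ones, and at what price?

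Our compactification does not use a fixed map. We first look at all the data and choose a frame $h_i\in G$ at each vertex, so that the measurements $h_i^{-1}g_{ij}h_j$ are close to a maximal compact subgroup $K$. We then synchronize their compact parts over $K$. There are two difficulties. The frames must be found efficiently. Moreover, good frames may be arbitrarily far from the true ones, and could conceivably create inconsistency in the compact data. We show that the second difficulty costs only a universal constant, for every real linear algebraic group.

The first difficulty divides these groups into two classes, and our main result, Theorem~\ref{thm:main}, identifies them. Roughly, we call $G$ \emph{admissible} if the part of its unipotent radical that commutes with the non-compact directions of a Levi factor is abelian, and the rest is contracted by a central one-parameter subgroup of that factor. For admissible groups, frames that are optimal within a constant factor can be computed in polynomial time. For all other groups this is NP-hard, for every constant, assuming the Unique Games Conjecture. A proof of that conjecture has recently been announced \cite{UGT}. The division is the same for least squares, for least unsquared deviations, and for every other $\ell_p$ cost with $p<\infty$.

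Group contraction plays a role on both sides. For a reductive group, our algorithm repeatedly replaces the group by its Cartan motion group and solves a convex problem there. On the other hand, passing to a contracted group can create hardness. The de Sitter group is admissible, while its contractions, the Poincar\'e and Galilei groups \cite{IW}, are not.

The classification concerns the cost formed from the residuals $g_i^{-1}g_{ij}g_j$, which are the noise terms in the model of \cite{OSS}. For this cost the constants do not depend on the size of the unknowns. We also treat the cost formed from $g_ig_j^{-1}-g_{ij}$, which is invariant to global alignment. There we obtain a constant-factor reduction for every real linear algebraic group, provided that the unknowns lie in a fixed bounded set. All our guarantees are worst-case bounds on the value of the cost, up to an arbitrarily small additive error. We do not study estimation error, and we report no experiments.

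The paper is organized in the following way. Section~\ref{sec:background} reviews earlier work and sets up the problem. Section~\ref{sec:compactification} states the classification and gives the algorithm for admissible groups. Section~\ref{sec:application} applies it to synchronization, and Section~\ref{sec:limits} proves hardness for the remaining groups. The longer arguments are in Appendix~\ref{app:proofs}.

\section{Synchronization over non-compact groups -- background}\label{sec:background}

\subsection{A short survey}

Spectral and linear methods exist for many matrix groups \cite{AF}. For rigid motions there are relaxations that are exact at small noise \cite{SESync}, and recovery guarantees based on dual quaternions \cite{ZZS}. The recent method of \cite{FastSync} handles arbitrary matrix Lie groups; it supplies an initial guess for local optimization and is evaluated empirically. We are not aware of an earlier constant-factor reduction to compact synchronization for groups such as $\SL(d)$, or of a classification of the groups that have one.

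Synchronization data define a flat bundle over a graph \cite{GBM}, and our choice of frames is a discrete version of a harmonic metric on this bundle. That idea is classical \cite{KN,Corlette}. It is used in \cite{FL} to retract character varieties of free groups onto their compact counterparts. What we need in addition is quantitative control of the cost. Our iteration is modeled on box-constrained methods for geodesically convex problems \cite{AGLOW,BFGOWW}. Those methods, and the interior-point methods of \cite{HNW}, rely on bounds for third derivatives. Our objective is not smooth, and we use a first-order model whose error is small relative to the cost. Finally, admissibility resembles the conditions for a homogeneous manifold to have non-positive curvature \cite{AW}, and one of our two obstructions is related to the Sol obstruction of \cite{CT}.

\subsection{The groups and the cost function}\label{subsec:setting}

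Throughout, $G\subset\GL(d,\R)$ is an open subgroup of a real linear algebraic group, and $\norm{\cdot}$ is the Frobenius norm. By the theorems of Mostow \cite{Mostow}, $G=U\rtimes L$, where $U=\exp\fr u$ is the unipotent radical and $L$ is reductive, and we can choose the basis so that $L$ is closed under transposition. Let $K=L\cap\On(d)$, and let $\fr p$ be the space of symmetric matrices in the Lie algebra of $L$. Each $g\in G$ has a unique decomposition
\[ g=u\,e^{A}\,k(g),\qquad u\in U,\quad A\in\fr p,\quad k(g)\in K . \]
We give $X=G/K$ the $G$-invariant Riemannian metric that equals the Frobenius metric on $\fr u\oplus\fr p$ at the base point $o=K$. The projection $X\to L/K$ does not increase distances, so $\norm A\le\dist(o,go)$. The space $L/K$ has non-positive curvature, and its geodesics through $o$ are $t\mapsto e^{tA}o$. In particular, the distance between two geodesics is a convex function of time \cite[Chapters II.2 and II.10]{BH}.

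The data consist of a directed graph on the vertices $0,1,\dots,n$, with a measurement $g_{ij}\in G$ and a weight $w_{ij}>0$ on each edge. Loops and parallel edges are allowed. A \emph{configuration} is a tuple $g=(g_i)$ in $G$ with $g_0=I$. We call vertex $0$ the anchor; if it is isolated, we recover the problem without an anchor. A configuration is \emph{$B$-bounded} if $\norm{g_i^{\pm1}}_{\op}\le B$ for all $i$.

Fix a rational $p\ge1$, and write $|t_{ij}|_p=(\sum w_{ij}t_{ij}^p)^{1/p}$ for non-negative numbers $t_{ij}$ indexed by the edges. With the residuals $r_{ij}=g_i^{-1}g_{ij}g_j$, define
\begin{equation}\label{eq:cost}
\Delta(g)=\big|\dist(o,r_{ij}o)\big|_p,\qquad \Theta(g)=\big|\,\norm{k(r_{ij})-I}\,\big|_p,\qquad E(g)=\big(\Delta(g)^p+\Theta(g)^p\big)^{1/p}.
\end{equation}
The synchronization cost is $E$. Its non-compact part $\Delta$ depends only on the points $x_i=g_io$, and we also write it as $\Delta(x)=|\dist(x_i,g_{ij}x_j)|_p$.

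For $G=\SE(d)$ and $p=2$ we have $E(g)^2=\sum w_{ij}\norm{g_i^{-1}g_{ij}g_j-I}^2$, one of the costs considered in \cite{OSS}. Under the noise model $g_{ij}=g_iN_{ij}g_j^{-1}$ of that paper, the residuals of the ground truth are the $N_{ij}$. The infimum of $E$ does not change when a vertex other than the anchor changes its coordinate system. However, $E$ is not invariant to global alignment, a point to which we return in Subsection~\ref{subsec:invariant}.

In statements about complexity, $G$ and $p$ are fixed. The groups $G$ and $L$ are defined over a real number field, taken large enough to define the finitely many subspaces and elements of the Lie algebra that are fixed in the proofs. Measurements have entries in this field, and weights are rational. Real quantities are computed to polynomially many bits. This suffices, since our matrices and their inverses, and the Lipschitz constants of our maps on the regions visited, are at most exponential in a polynomial of the input size. Convex programs over bounded Euclidean domains are solved by the ellipsoid method \cite{GLS}.

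\section{Compactification of admissible groups}\label{sec:compactification}

\subsection{Admissible groups}

Let $\fr v=\{Y\in\fr u : [\fr p,Y]=0\}$, and let $\fr u_+$ be its orthogonal complement in $\fr u$. The space $\fr v$ is an $L$-invariant subalgebra. For $H\in\fr p$, the operator $\ad H$ is symmetric on $\fr u$ and vanishes on $\fr v$.

\begin{definition}
The group $G$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] some $H\in\fr p$ commutes with $L$ and has $\ad H$ positive definite on $\fr u_+$, and
\item[(A2)] the algebra $\fr v$ is abelian.
\end{enumerate}
\end{definition}

\begin{example}[Admissible groups]
Reductive groups, such as $\GL(d)$, $\SL(d)$ and $\SO(d,1)$, have $\fr u=0$. Cartan motion groups, including $\SE(d)$ and the matrix motion groups, have $\fr p=0$, and $\fr v=\fr u$ is abelian. For the similarity and affine groups $\fr v=0$, and we take $H$ to generate the dilations.
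\end{example}

\begin{example}[Groups that are not admissible]
For the Poincar\'e group $\R^{4}\rtimes\SO(3,1)$, and for $\R^d\rtimes\SL(d)$ with $d\ge2$, only $H=0$ commutes with $L$, while $\fr u_+\ne0$. Thus (A1) fails. It also fails for $\mathrm{Sol}=\R^2\rtimes\{\operatorname{diag}(e^t,e^{-t})\}$. The Heisenberg and Galilei groups have $\fr p=0$ and a non-abelian $\fr u$, so they violate (A2).
\end{example}

\begin{theorem}\label{thm:main}
Let $G$ and $p\ge 1$ be as in Subsection~\ref{subsec:setting}.
\begin{enumerate}[(i)]
\item Suppose that $G$ is admissible. There are a constant $C=C(G)$ and an algorithm that, given the data, $B\ge2$ and $\eta\in(0,1)$, returns a configuration $h$ with
\begin{equation}\label{eq:frames}
\Delta(h)\le C\Delta(g)+\eta\qquad\text{for every $B$-bounded $g$.}
\end{equation}
Its running time is polynomial in the size of the data, $\log B$ and $\log(1/\eta)$. For reductive groups and Cartan motion groups, $C$ can be any fixed number greater than $1$.
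\item Suppose that $G$ is not admissible, and assume the Unique Games Conjecture. For every $C$ there is a $B$ such that it is NP-hard, given the data and a number $\tau>0$, to distinguish between
\[ \text{``$E(g)\le\tau$ for some $B$-bounded $g$''}\qquad\text{and}\qquad\text{``$\Delta(h)\ge C\tau$ for every $h$''.} \]
The conjecture is not needed when (A1) holds and $p>1$.
\end{enumerate}
\end{theorem}

The bound $B$ enters part (i) only through the running time, as the number of bits in the unknowns. Part (ii) excludes even the weaker guarantee $\Delta(h)\le CE(g)+\eta$, unless $\mathrm{P}=\mathrm{NP}$. Correcting the frames by elements of $K$ does not change $\Delta$. Hence no compact solver, not even an exact one, can repair the frames afterwards.

We record what (A1) says about the structure of $G$. The space $\fr u_+$ is then the sum of the positive eigenspaces of $\ad H$, so it is an ideal. With $U_+=\exp\fr u_+$ and $V=\exp\fr v$,
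\begin{equation}\label{eq:structure}
G=U_+\rtimes M,\qquad M=V\rtimes L,\qquad M/K=V\times L/K .
\end{equation}
The group $M$ commutes with $H$. The last product is Riemannian, because $\exp\fr p$ acts trivially on $\fr v$ and $K$ acts orthogonally.

\subsection{The reductive case -- iterated contraction}

In this subsection $G=L$. Let $h$ be the current configuration, and write its residuals as $e^{A_{ij}}k_{ij}$. After an update $h_i\mapsto h_ie^{Z_i}$ with $Z_i\in\fr p$, the edge $(i,j)$ has length
\[ \dist\big(e^{Z_i}o,\ e^{A_{ij}}e^{\Ad(k_{ij})Z_j}o\big). \]
Let us instead read $(k_{ij},A_{ij})$ as a measurement in the Cartan motion group $K\ltimes\fr p$, which amounts to inverting the contraction map of \cite{DR,OSS}. The length then becomes
\begin{equation}\label{eq:model}
m_{ij}(Z)=\norm{A_{ij}+\Ad(k_{ij})Z_j-Z_i},
\end{equation}
which is convex in $Z$. The error of this replacement is proportional to the current length.

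\begin{lemma}\label{lem:model}
Let $A,Z_0,Z_1\in\fr p$ with $\norm{Z_0},\norm{Z_1}\le\rho\le\frac12$, and let $m=\norm{A+Z_1-Z_0}$. Then
\[ m-2\rho^2\norm A\le\dist(e^{Z_0}o,e^Ae^{Z_1}o)\le(1+\rho^2)m+2\rho^2\norm A . \]
\end{lemma}
\begin{proof}
Consider a curve $\gamma(t)o$, where $\gamma(t)=e^{tA}e^{Z(t)}$, $Z(t)\in\fr p$ and $\norm{Z(t)}\le\rho$. Its speed is the norm of the symmetric part $v$ of $\gamma^{-1}\gamma'$. With $\sigma(z)=\sinh(z)/z$,
\[ v=\cosh(\ad Z)A+\sigma(\ad Z)Z'=\sigma(\ad Z)(A+Z')+(\cosh-\sigma)(\ad Z)A . \]
The operator $\ad Z$ is symmetric, with spectrum in $[-2\rho,2\rho]$. On this interval $1\le\sigma\le1+\rho^2$ and $0\le\cosh-\sigma\le2\rho^2$. Hence
\[ \norm{A+Z'}-2\rho^2\norm A\le\norm v\le(1+\rho^2)\norm{A+Z'}+2\rho^2\norm A . \]
The choice $Z(t)=(1-t)Z_0+tZ_1$ gives the upper bound. For the lower bound, write the geodesic between the two points in the form $\gamma(t)o$. Then $\norm{Z(t)}$ is its distance from $e^{tA}o$, which is at most $\rho$ by convexity. Integrate over $[0,1]$, using $\int\norm{A+Z'}\ge m$.
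\end{proof}

\begin{prop}\label{prop:reductive}
Let $G$ be reductive, $R\ge1$, $0<\delta<\frac14$ and $0<\eta<1$. In time polynomial in the size of the data, $R$, $1/\delta$ and $\log(1/\eta)$, one can compute $x$ with $\Delta(x)\le(1-2\delta)^{-1}\Delta(x^*)+\eta$ for all $x^*$ that satisfy $\max_i\dist(o,x_i^*)\le R$. Here $x_0=x_0^*=o$.
\end{prop}
\begin{proof}
For $\tau>0$ let
\[ f_\tau(x)=\Delta(x)+\frac{\delta\tau}{R}\max_i\dist(o,x_i). \]
Regard $\dist(o,x_i)$ as the length of an extra edge $(0,i)$ with measurement $I$. Then $f_\tau$ is a monotone norm of the vector of edge lengths, so it is geodesically convex. Let $\tilde f_\tau(Z)$ be the same norm of the vector \eqref{eq:model}. Put $\rho=\delta^2/(16R)$. One step of the algorithm minimizes $\tilde f_\tau$ subject to $Z_0=0$ and $\norm{Z_i}\le\rho$, up to an error $\rho^2\tau$. It then replaces $h_i$ by $h_ie^{Z_i}$ and $\tau$ by $(1-\rho^2)\tau$.

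We claim that a step preserves the inequality $f_\tau(x)\le\tau$, as long as $\Delta(x^*)\le(1-2\delta)\tau$. Under these two conditions, $f_\tau(x^*)\le(1-\delta)\tau$ and $\dist(x_i,x_i^*)\le R/\delta+R\le2R/\delta$. Move each $x_i$ a fraction $\theta=\rho\delta/(2R)$ of the way to $x_i^*$. This is a feasible update. By convexity, it brings $f_\tau$ down to at most $(1-\theta\delta)\tau=(1-8\rho^2)\tau$. By Lemma~\ref{lem:model}, the minimum of $\tilde f_\tau$ is at most $(1-6\rho^2)\tau$, so the computed $Z$ has $\tilde f_\tau(Z)\le(1-5\rho^2)\tau$. By the lemma again, the new value of $f_\tau$ is at most
\[ (1+\rho^2)(1-5\rho^2)\tau+2\rho^2\tau\le(1-2\rho^2)\tau . \]
Since $f_\tau$ increases with $\tau$, this proves the claim, with a margin of $\rho^2\tau$ for rounding.

Start from $h_i=I$ and a number $\tau_0\ge\max(1,\Delta(h))$. Stop when $\tau<\eta/2$, after $O(\rho^{-2}\log(2\tau_0/\eta))$ steps, and return the best iterate, up to an error $\eta/2$. If $\Delta(x^*)\le(1-2\delta)\tau$ throughout, the last iterate has $\Delta\le\eta/2$. Otherwise, at the first failure, $\Delta(x)\le\tau<(1-2\delta)^{-1}\Delta(x^*)$. Each step moves a point by at most $\rho$, so all iterates stay at polynomial distance from $o$.
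\end{proof}

\subsection{The general admissible case}

For a general admissible group, $X$ need not have non-positive curvature. We relax the problem to a larger space that does, and then round. Let $\mathcal E$ be the space of ellipsoids in the affine space $H+\fr u_+$, on which $G$ acts through $\Ad$. If $m=\dim\fr u_+$, then $\mathcal E=\mathrm{Aff}(m)/\On(m)$. Write affine maps as matrices of order $m+1$, and rescale them to have determinant $\pm1$. This identifies $\mathcal E$ with the symmetric space $\SL^{\pm}(m+1)/\On(m+1)$.

\begin{prop}\label{prop:retract}
Assume (A1), and let $\mathcal Y=\mathcal E\times M/K$. There are $G$-equivariant Lipschitz maps $\iota\colon X\to\mathcal Y$ and $\Pi\colon\mathcal Y\to X$, computable in polynomial time, such that $\Pi\circ\iota$ is the identity and $\iota(o)$ is the base point.
\end{prop}
The proof is given in Appendix~\ref{app:retract}.

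\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By (A2) and \eqref{eq:structure}, $\mathcal Y$ is the product of the symmetric spaces $\mathcal E$ and $L/K$ and the Euclidean space $\fr v$, and $G$ acts isometrically on each factor. Let $g$ be $B$-bounded. The components of $g_i$ in \eqref{eq:structure} are polynomial in $g_i$ and $g_i^{-1}$. Therefore $\iota(g_io)$ is at distance $O(\log B)$ from the base point in the first two factors, and $B^{O(1)}$ in the third.

Minimize $\Delta$ in each factor separately, by Proposition~\ref{prop:reductive} in the first two and by convex programming in the third. Then apply $\Pi$, and lift the points to frames $h_i\in U\exp\fr p$. An equivariant Lipschitz map multiplies $\Delta$ by at most its Lipschitz constant, so \eqref{eq:frames} follows after rescaling $\eta$. For reductive groups $X=L/K$, and for Cartan motion groups $X=\fr v$, so in these cases nothing is lost beyond the factor $(1-2\delta)^{-1}$.
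\end{proof}

\section{From compactification to synchronization}\label{sec:application}

\subsection{Passing to the compact group and back}

The compact problem with data $k_{ij}\in K$ is to minimize $\big|\,\norm{k_i-k_{ij}k_j}\,\big|_p$ over $k_i\in K$. A solver has \emph{ratio} $\alpha\ge1$ on an instance if it attains at most $\alpha$ times this minimum. By a global alignment we may assume $k_0=I$. Algorithm~\ref{alg:main} summarizes the reduction.

\begin{algorithm}[ht]
\caption{Synchronization via data-dependent compactification}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Measurements $g_{ij}\in G$, weights $w_{ij}$, and a solver over $K$.
\STATE Compute frames $h_i\in G$ with small $\Delta(h)$.
\STATE $k_{ij}\gets k(h_i^{-1}g_{ij}h_j)$ for each edge.
\STATE Apply the solver to $\{k_{ij},w_{ij}\}$, obtaining $k_i\in K$ with $k_0=I$.
\RETURN $\hat g_i=h_ik_i$.
\end{algorithmic}
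\end{algorithm}

We have to show that the compact instance has a good solution, even when $h$ is far from the ground truth. This follows from a bound on polar factors that involves no condition numbers. Multiplicative perturbation bounds of this kind are due to Li \cite{Li}; we prove the form we need.

\begin{lemma}\label{lem:polar}
Let $N=e^Ak$ and $N'=e^{A'}k'$ be polar decompositions in $\GL(d,\R)$. If $N'=S^{-1}NT$ with $S$ and $T$ symmetric positive definite, then $\norm{k-k'}\le\norm A+\norm{A'}$.
\end{lemma}
\begin{proof}
For invertible $Q$ and symmetric $A$, write the polar decomposition $e^{tA}Q=P(t)O(t)$, and put $\Omega=O'O^{-1}$. Differentiation gives $P'+P\Omega=AP$. Subtracting the transpose gives $P\Omega+\Omega P=AP-PA$. In an eigenbasis of $P$, with eigenvalues $s_a>0$,
\[ \Omega_{ab}=\frac{s_b-s_a}{s_a+s_b}A_{ab}, \]
so $\norm\Omega\le\norm A$. Thus multiplication by $e^A$ on the left moves the orthogonal polar factor by at most $\norm A$. By transposition, the same holds on the right. Now
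\[ e^A(kT)=NT=SN'=(Sk')\,e^{k'^{-1}A'k'} . \]
The orthogonal factors of $kT$ and $Sk'$ are $k$ and $k'$. So the orthogonal factor of $NT$ is within $\norm A$ of $k$, and within $\norm{A'}$ of $k'$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $G$ be any group as in Subsection~\ref{subsec:setting}, and let $g$ be any configuration. Suppose that in Algorithm~\ref{alg:main} we have $\Delta(h)\le C\Delta(g)+\eta$ with $C\ge1$, and that the solver has ratio $\alpha$. Then
\[ E(\hat g)\le c_p\,C\alpha\,E(g)+2\alpha\eta,\qquad\text{where } c_p\le3\text{ and }c_2=1+\sqrt2 . \]
\end{theorem}
\begin{proof}
Let $N_{ij}$ and $N'_{ij}$ be the images in $L=G/U$ of the residuals of $g$ and $h$. Write the image of $g_i^{-1}h_i$ in polar form as $S_iq_i$, with $q_i\in K$. Then $q_iN'_{ij}q_j^{-1}=S_i^{-1}N_{ij}S_j$, and Lemma~\ref{lem:polar} gives
\[ \norm{q_ik_{ij}q_j^{-1}-k(N_{ij})}\le\dist(o,N_{ij}o)+\dist(o,N'_{ij}o). \]
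Hence the elements $q_i^{-1}$ solve the compact instance with cost at most $\Theta(g)+\Delta(g)+\Delta(h)$. The compact cost of the solver's output is $\Theta(\hat g)$. Therefore
\begin{equation}\label{eq:transfer}
\Delta(\hat g)=\Delta(h),\qquad\Theta(\hat g)\le\alpha\big(\Theta(g)+\Delta(g)+\Delta(h)\big).
\end{equation}
The claim follows, with $c_p$ the norm on $\ell_p$ of the matrix $\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$.
\end{proof}

\begin{corollary}\label{cor:six}
Over an admissible group, minimization of $E$ reduces in polynomial time to one instance over $K$, with the same graph and weights, at the loss of a constant factor and an arbitrarily small additive error. If $G$ is reductive and $p=2$, then for any prescribed $B$ and $\eta$ one obtains
\[ E(\hat g)^2\le\alpha^2\big(6E(g)^2+\eta\big)\qquad\text{for every $B$-bounded $g$.} \]
\end{corollary}
\begin{proof}
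Combine Theorems~\ref{thm:main}(i) and~\ref{thm:transfer}, and note that $(1+\sqrt2)^2<6$.
\end{proof}

Approximation guarantees for $K$ therefore carry over to $G$. For instance, on a simple connected graph with normalized spectral gap $\lambda_2$, the spectral method over $\On(d)$ has $\alpha^2=O_d(1/\lambda_2)$ \cite{BSS}. The same order now holds over $\GL(d)$, however ill-conditioned the unknown matrices are.

\subsection{Notes on the invariant cost}\label{subsec:invariant}

The other cost studied in \cite{OSS} is
\[ F(g)=\big|\,\norm{g_ig_j^{-1}-g_{ij}}\,\big|_p , \]
which is invariant to global alignment. It is comparable to $E$ only on bounded sets. On such sets admissibility is not needed.

\begin{theorem}\label{thm:bounded}
Fix $B$ and any group $G$ as in Subsection~\ref{subsec:setting}. There are a constant $C=C(G,B)$ and an algorithm, polynomial in the size of the data and $\log(1/\eta)$, that calls a solver over $K$ once and has the following guarantee. If the solver has ratio $\alpha$, then the output satisfies $F(\hat g)\le C\alpha(F(g)+\eta)$ for every $B$-bounded $g$.
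\end{theorem}
The proof is given in Appendix~\ref{app:bounded}. In particular, the reduction has no bias: for exact data with $B$-bounded ground truth, the cost tends to zero with $\eta$.

\section{The limits of compactification}\label{sec:limits}

We now prove Theorem~\ref{thm:main}(ii). Each reduction below uses a finite set of group elements, both in the data and in the intended solutions, and this set determines $B$. Irrational factors in the weights may be replaced by close rational numbers.

\subsection{The exponential obstruction}

When (A1) fails, some element generates an exponentially distorted copy of $\Z$ that cannot be shrunk by any change of frame.

\begin{lemma}\label{lem:sol}
Suppose that (A1) fails. There are $s\in G$, a constant $c$, and smooth functions $t_\chi,b_\chi$ on $X$, indexed by a finite set $\Phi$, such that for all $x\in X$ and $n\in\Z$:
\begin{enumerate}[(a)]
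\item $t_\chi(sx)=t_\chi(x)$ and $b_\chi(sx)=b_\chi(x)+1$;
\item $\min_{\chi}t_\chi(x)\le0$;
\item $\norm{\nabla t_\chi}\le c$ and $\norm{\nabla b_\chi}\le ce^{t_\chi}$;
\item $\dist(o,s^no)\le c\log(2+|n|)$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:sol}. We combine it with the following theorem of O'Donnell, Wu and Zhou \cite{OWZ}. Assume the Unique Games Conjecture, and let $0<\varepsilon<\frac12$. There is a $q$ such that, for systems of equations $a_i-a_j=c_{ij}$ with integers $|c_{ij}|\le q$ and total weight $1$, it is NP-hard to distinguish whether some integer assignment satisfies weight at least $1-\varepsilon$, or none satisfies weight more than $\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) when (A1) fails]
Let $Q=\lceil q/\varepsilon\rceil$, and let $N\ge Q+q$ be an integer. Use the graph and weights of the system, with $g_{ij}=s^{Nc_{ij}}$ and an isolated anchor. The constants $c_1,c_2$ below depend only on $G$.

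Suppose that an assignment satisfies weight $1-\varepsilon$. Shift it by a uniformly random residue and reduce modulo $Q$. This spoils each equation with probability at most $q/Q$. So some assignment with $0\le a_i<Q$ satisfies weight $1-2\varepsilon$. Put $g_i=s^{Na_i}$. The residual is $I$ on satisfied equations, and is $s^n$ with $|n|\le N^2$ on the others. By (d), and since $K$ is bounded, $E(g)\le c_1\varepsilon^{1/p}\log N$.

For the converse, order $\Phi$, and draw $\theta\in[0,\frac14\log N]$ and $\xi\in[0,1)$ uniformly and independently. For $x\in X$, let $\chi(x)$ be the first index with $t_\chi(x)\le\theta$, which exists by (b). Define
\[ a(x)=\big\lfloor b_{\chi(x)}(x)/N+\xi\big\rfloor . \]
By (a), $a(s^Nx)=a(x)+1$. We claim that
\begin{equation}\label{eq:round}
\Pr[a(x)\ne a(x')]\le c_2\dist(x,x')/\log N .
\end{equation}
Write $D=\dist(x,x')$. We may assume that $cD\le\frac14\log N$. By (c), the indices $\chi(x)$ and $\chi(x')$ differ with probability at most $4|\Phi|cD/\log N$. If they agree, then $t_\chi\le\frac12\log N$ along a shortest path from $x$ to $x'$. Hence $|b_\chi(x)-b_\chi(x')|\le cD\sqrt N$, and the integer parts differ with probability at most $cD/\sqrt N$. This proves \eqref{eq:round}.

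For any configuration $h$, the assignment $a(h_io)$ therefore violates expected weight at most $c_2\Delta(h)/\log N$, by H\"older's inequality. In the second case of the theorem of \cite{OWZ}, this forces $\Delta(h)\ge\log N/(2c_2)$. The gap between the two cases tends to infinity as $\varepsilon\to0$.
\end{proof}

\subsection{The nilpotent obstruction}

Suppose now that (A1) holds and that $\fr v$ is not abelian. We use measurements in the nilpotent group $V$, with its left-invariant Riemannian metric. By \eqref{eq:structure}, the inclusion $V\to X$ and the projection $X\to V$ are $V$-equivariant and do not increase distances. Also, $\Theta$ vanishes on configurations in $V$. We may therefore assume that $G=X=V$, so that $E=\Delta$.

\begin{prop}\label{prop:lud}
Theorem~\ref{thm:main}(ii) holds for $G=V$ and $p=1$.
\end{prop}
The proof is given in Appendix~\ref{app:lud}. For $p>1$ we use a different mechanism, which is easiest to see in the large-scale limit of $V$. Let $\fr n=\fr n_1\oplus\dots\oplus\fr n_\kappa$, $\kappa\ge2$, be the graded Lie algebra of the lower central series of $\fr v$, and let $\mathcal N=\exp\fr n$. For $g\in\mathcal N$, write $g^{(l)}$ for the component of $\log g$ in $\fr n_l$, and put
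\[ \hn g=\max_l\norm{g^{(l)}}^{1/l}. \]
This is comparable to the distance from $I$ in a left-invariant metric on $\mathcal N$.

Identify $\mathcal N$ with $V$ through exponential coordinates and a splitting of the series, and let $\delta_R$ multiply the $l$th component by $R^l$. We use two standard facts \cite{Guivarch,Pansu}. First, $c^{-1}\hn g-c\le\dist_V(I,g)\le c\hn g+c$, with $c$ depending only on $V$. Second, as $R\to\infty$, the rescaled product $\delta_R^{-1}(\delta_Rg\cdot\delta_Rh)$ of $V$ tends to the product of $\mathcal N$, uniformly on compact sets.

A \emph{gadget} is a finite instance over $\mathcal N$, all of whose vertices are connected to the anchor, with some vertices designated as \emph{ports}. Its cost is $\sum w_{ij}\hn{r_{ij}}^p$. The next lemma imposes a discrete constraint and a linear constraint on the first components of the ports.

\begin{lemma}\label{lem:gadgets}
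Let $p>1$. There are $a\in\fr n_1$, a linear map $\ell\colon\fr n_1\to\fr n$ with $\ell(a)\ne0$, and $c_0>0$, such that the following gadgets exist for every $\varepsilon>0$ and $m\ge1$.
\begin{enumerate}[(a)]
\item A gadget with one port $g$. If $g\in\{I,e^a\}$, its cost can be made at most $\varepsilon$. If its cost is at most $1/\varepsilon$, then $\norm{\ell(g^{(1)})}\le\varepsilon$ or $\norm{g^{(1)}}\ge c_0$.
\item A gadget with ports $g_1,\dots,g_m$. If one port is $e^a$ and the others are $I$, its cost can be made at most $\varepsilon$. If its cost is at most $1/\varepsilon$, then $\norm{\sum_t\ell(g_t^{(1)})-\ell(a)}\le\varepsilon$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:gadgets}. We apply the gadgets to the covering construction of \cite{LY}, in the spirit of the reductions to linear systems in \cite{ABSS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $G=V$ and $p>1$]
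A Label Cover instance is a bipartite graph with a map $\pi_{uv}\colon\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $v$ to the label of $u$. For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges \cite{ALMSS,Raz}.

Create a port $(z,\sigma)$ for each vertex $z$ and label $\sigma$. For each edge $(u,v)$, add a \emph{block} consisting of the following.
\begin{itemize}
\item For each port of $u$ and $v$: an edge to the anchor, with weight $1$ and measurement $I$, and a copy of gadget (a).
\item For each $S\subset\Sigma$: a copy of gadget (b) on the ports $(u,\sigma)$ with $\sigma\notin S$ and $(v,\sigma)$ with $\pi_{uv}(\sigma)\in S$.
\end{itemize}
Given a satisfying labeling, set the chosen ports to $e^a$ and the others to $I$. Each copy of (b) has exactly one chosen port. So each block can be given cost at most $2\norm a^p+1$, once $\varepsilon$ is small in terms of $\Sigma$.

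Conversely, fix $T$, and assume also that $\varepsilon\le1/T$ and $(2|\Sigma|+1)\varepsilon<\norm{\ell(a)}$. Given a configuration, let $S_z$ be the set of labels $\sigma$ with $\norm{g_{z,\sigma}^{(1)}}\ge c_0$. Consider a block of cost at most $T$. Its edges to the anchor give $|S_u|+|S_v|\le T/c_0^p$. The copy of (b) with $S=S_u$ has a port $g$ with $\norm{\ell(g^{(1)})}>\varepsilon$. By (a), the label of this port is in $S_u$ or $S_v$, according to its vertex. The ports of $u$ in this copy have labels outside $S_u$. Hence some $\sigma\in S_v$ has $\pi_{uv}(\sigma)\in S_u$.

If half of the blocks cost at most $T$, then random labels from the sets $S_z$ satisfy an expected fraction at least $\frac12(c_0^p/T)^2$ of the edges. Choose $\gamma$ below this number, and then $\Sigma$ and $\varepsilon$. In the unsatisfiable case, more than half of the blocks then cost more than $T$.

It remains to pass from $\mathcal N$ to $V$. Apply $\delta_R$ to the measurements and divide the weights by $R^p$. There are finitely many types of blocks. A block of bounded cost over $V$ has all its vertices within distance $O(R)$ of the anchor, so their images under $\delta_R^{-1}$ lie in a fixed compact set. By the two facts above, the costs over $V$ and over $\mathcal N$ agree on that set up to a factor $c^p$ and an error that tends to zero as $R\to\infty$. For a large constant $R$, the gap between the two cases is therefore at least a fixed multiple of $T$. Since $T$ is arbitrary, the proof is complete.
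\end{proof}

\section{Conclusion}

We have characterized, under the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, the real linear algebraic groups whose synchronization problem with the residual cost \eqref{eq:cost} can be compactified by an efficient choice of frames, at the loss of a constant factor. For reductive groups the factor is universal, so in this sense synchronization of invertible matrices is no harder to approximate than synchronization of orthogonal ones.

Several questions remain. We have not classified the groups for the invariant cost $F$ with unbounded unknowns, and we have not treated Lie groups that are not algebraic. Our step sizes were chosen for the proof, and a practical implementation would need larger ones. It would also be useful to know how much statistical information the frames preserve under random noise.

\appendix
\section{Complementary proofs}\label{app:proofs}

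\subsection{Proof of Proposition~\ref{prop:retract}}\label{app:retract}

\begin{proof}
If $\fr u_+=0$, then $\mathcal Y=X$. Otherwise, let $\lambda>0$ be the least eigenvalue of $\ad H$ on $\fr u_+$. For $Y\in\fr u_+$, the component of $\Ad(e^Y)H-H$ in the eigenspace of an eigenvalue $\mu$ is $-\mu Y_\mu$, plus a polynomial in the components of smaller eigenvalue. So $u\mapsto\Ad(u)H$ is a polynomial bijection from $U_+$ to $H+\fr u_+$, with polynomial inverse. By \eqref{eq:structure}, we obtain equivariant coordinates
\[ X=(H+\fr u_+)\times M/K,\qquad gK\mapsto(z,\mu)=(\Ad(g)H,\ \bar gK), \]
where $\bar g$ is the image of $g$ in $M$. Describe an ellipsoid by its center $z$ and its shape $S\in\GL(\fr u_+)/\On(\fr u_+)$. Any two invariant metrics on a homogeneous space are comparable. So the metrics of $X$ and $\mathcal E$ are comparable to
\begin{equation}\label{eq:metrics}
\norm{\Ad(g)^{-1}dz}^2+\norm{d\mu}^2\qquad\text{and}\qquad\norm{S^{-1}dz}^2+\norm{\operatorname{sym}(S^{-1}dS)}^2 .
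\end{equation}
Define $\iota(gK)=(\Ad(g)H,\Ad(g)|_{\fr u_+},\bar gK)$. This map is smooth and equivariant, hence Lipschitz. It follows that the $G$-invariant function
\[ \psi(gK,S)=\log\norm{\Ad(g)^{-1}S}_{\op} \]
is Lipschitz in both arguments.

For $y=(z,S,\mu)\in\mathcal Y$, put $x_t(y)=(z,e^{tH}\mu)\in X$. If $x_0(y)=gK$, then $x_t(y)=ge^{tH}K$, because $H$ commutes with $M$. Therefore $t\mapsto\psi(x_t(y),S)$ decreases at rate at least $\lambda$, and it has a unique zero $t(y)$, which can be found by bisection. Define $\Pi(y)=x_{t(y)}(y)$. This map is equivariant. Since $t(\iota(x))=0$, we have $\Pi(\iota(x))=x$.

To prove that $\Pi$ is Lipschitz, fix $y_0=(z_0,S_0,\mu_0)$. Let $t_0=t(y_0)$ and $\Pi(y_0)=gK$, so that $\norm{\Ad(g)^{-1}S_0}_{\op}=1$. By \eqref{eq:metrics}, and since $e^{t_0H}$ is an isometry of $M/K$, the differential of $y\mapsto x_{t_0}(y)$ at $y_0$ is bounded by a constant that depends only on $G$. So for $y=(z,S,\mu)$ near $y_0$,
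\[ \dist(x_{t_0}(y),\Pi(y_0))\le c\dist(y,y_0),\qquad \lambda|t(y)-t_0|\le|\psi(x_{t_0}(y),S)|\le c\dist(y,y_0), \]
with $c$ independent of $y_0$. Moreover, $\dist(\Pi(y),x_{t_0}(y))\le\norm H\,|t(y)-t_0|$. Thus the pointwise Lipschitz constants of $\Pi$ are uniformly bounded. As $\mathcal Y$ is a geodesic space, $\Pi$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

\begin{proof}
Let $\mathcal P$ be the space of positive definite matrices of order $d$, with the action $P\mapsto gPg^T$. We first construct an equivariant, locally Lipschitz map $\Upsilon\colon\mathcal P\to X$ with $\Upsilon(I)=o$.

Let $0=W_0\subset W_1\subset\cdots$ be the $G$-invariant flag in which $W_{i+1}/W_i$ is the space of $U$-fixed vectors of $\R^d/W_i$. In an adapted orthonormal basis, $L$ is block diagonal, and $U$ lies in the group $U'$ of block unitriangular matrices. Let $\fr u'_l$ consist of the matrices that map each $W_i$ into $W_{i-l}$. Let $\fr c$ be the sum, over $l\ge1$, of the orthogonal complements of $(\fr u\cap\fr u'_l)+\fr u'_{l+1}$ in $\fr u'_l$. Then $\fr c$ is $K$-invariant. Solving successively modulo $\fr u'_2,\fr u'_3,\dots$ shows that $(u,\xi)\mapsto ue^\xi$ is a bijection $U\times\fr c\to U'$ with polynomial inverse.

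Given $P$, take its block Cholesky factorization $P=u'Du'^T$, with $u'\in U'$. Let $ll^T$, $l\in L$, be the nearest point to $D$ in the closed convex subset $\{ll^T\}$ of the symmetric space $\mathcal P$. This projection is $L$-equivariant and $1$-Lipschitz \cite[Chapter II.2]{BH}. Write $l^{-1}u'l=ue^\xi$ and set $\Upsilon(P)=luK$. The result does not depend on the choice of $l$, because $\fr c$ is $K$-invariant. Acting on $P$ by $l_1\in L$ replaces $(l,u)$ by $(l_1l,u)$. Acting by $u_1\in U$ replaces it by $(l,l^{-1}u_1lu)$. So $\Upsilon$ is equivariant. On a fixed compact set it is Lipschitz and computable in polynomial time, the projection being a smooth, strongly convex problem of fixed dimension.

Below, constants depend on $G$ and $B$. Suppose first that $\norm{g_{ij}^{\pm1}}_{\op}\le2B^2$ on all edges. The map $g\mapsto(go,k(g))$ is a diffeomorphism from $G$ to $X\times K$. Hence $E$ and $F$ are comparable on configurations in any fixed compact set. Solve, up to an error $\eta$, the convex program
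\[ \text{minimize }\ \big|\,\norm{P_i-g_{ij}P_jg_{ij}^T}\,\big|_p\qquad\text{subject to }\ P_0=I,\quad B^{-2}I\preceq P_i\preceq B^2I . \]
The choice $P_i=g_ig_i^T$ shows that its value is $O(F(g))$. Take frames with $h_io=\Upsilon(P_i)$. They lie in a fixed compact set, and $\Delta(h)=O(F(g)+\eta)$. Complete Algorithm~\ref{alg:main}. By \eqref{eq:transfer}, $F(\hat g)=O(\alpha(F(g)+\eta))$.

In general, first replace by $I$ every measurement that violates the bound $2B^2$. On such an edge, $\norm{g_ig_j^{-1}-g_{ij}}\ge1/(2B^2)$ for every $B$-bounded $g$. So the replacement increases $F(g)$ by at most a constant factor. On the same edges, the original error of $\hat g$ exceeds that of $g$ by at most a constant, and hence by at most a constant factor.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sol}}\label{app:sol}

\begin{proof}
Let $\fr a\subset\fr p$ be a maximal abelian subspace. Let $\fr w$ be the sum of $\fr u$ and the positive restricted root spaces of $L$. This is a nilpotent algebra, and it splits into weight spaces $\fr w_\chi$ under $\fr a$. By the Iwasawa decomposition, the group $S=\exp(\fr w)\exp(\fr a)$ acts simply transitively on $X$. Let $\Phi$ be the set of non-zero weights of $\fr w/[\fr w,\fr w]$.

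We claim that $0$ is in the convex hull of $\Phi$. If it is not, some $H_0\in\fr a$ is positive on $\Phi$. Every weight of $\fr w$ is a sum of elements of $\Phi\cup\{0\}$, so $H_0$ is positive on all non-zero weights. Let $H=\int_K\Ad(k)H_0\,dk$. Then $H$ commutes with $K$. For $A\in\fr p$, the matrix $Z=[H,A]$ is in the Lie algebra of $K$, so $\norm Z^2=\langle A,[H,Z]\rangle=0$. Thus $H$ commutes with $L$. On $\fr u$, the operator $\ad H$ is an average of positive semidefinite operators. A vector in its kernel commutes with every $\Ad(k)H_0$, hence with every $\Ad(k)\fr a$, and hence with $\fr p$. So the kernel is $\fr v$, and (A1) holds. This contradiction proves the claim.

For $\chi\in\Phi$, choose $Y_\chi\in\fr w_\chi\setminus[\fr w,\fr w]$. Choose a linear functional $b_\chi$ on $\fr w$ with $b_\chi(Y_\chi)=1$ that vanishes on $[\fr w,\fr w]$ and on the other weight spaces. For $x=e^Ye^Ao$, with $Y\in\fr w$ and $A\in\fr a$, put $b_\chi(x)=b_\chi(Y)$ and $t_\chi(x)=\chi(A)$. The claim gives (b). The pair $(b_\chi,t_\chi)$ is a homomorphism from $S$ to the affine group of the line, with the product $(b,t)(b',t')=(b+e^tb',t+t')$. This gives (c), by invariance of the metric, and it gives (a) for $s=\exp\sum_\chi Y_\chi$.

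For (d), consider the free nilpotent Lie group of the same step as $\fr w$, with generators $y_\chi$. It is generated by the subgroups $\exp(\R y_\chi)$, so $\exp\sum y_\chi=\prod_l\exp(\tau_ly_{\chi_l})$ for a finite sequence of real numbers $\tau_l$. Substituting $y_\chi=nY_\chi$ gives $s^n=\prod_l\exp(n\tau_lY_{\chi_l})$. For $|\tau|\ge1$ we have $\exp(\tau Y_\chi)=e^A\exp(\pm Y_\chi)e^{-A}$ whenever $\chi(A)=\log|\tau|$. So each factor moves $o$ by $O(\log(2+|n|))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lud}}\label{app:lud}

We use the long code reduction of \cite{KKMO}, with a closed loop in $V$ as the alphabet. A similar use of a fractional solution appears in \cite{MNRS}.

The Unique Games Conjecture \cite{Khot} concerns Label Cover instances in which all the maps $\pi_{uv}$ are bijections. It asserts that for every $\gamma>0$ there is a $\Sigma$ for which it is NP-hard to distinguish instances of value at least $1-\gamma$ from instances of value at most $\gamma$.

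We also need \cite[Theorem 4.4]{MOO}. Let $y\in\Z_q^\Sigma$ be uniform, and obtain $y'$ by resampling each coordinate with probability $\varepsilon$. There are $\zeta>0$ and $r$, depending only on $q$ and $\varepsilon$, with the following property. If $f\colon\Z_q^\Sigma\to[0,1]$ has mean $\mu$, and all its influences of degree at most $r$ are at most $\zeta$, then
\begin{equation}\label{eq:moo}
\Ex f(y)f(y')\le\Gamma_{1-\varepsilon}(\mu)+\varepsilon .
\end{equation}
Here $\Gamma_\rho(\mu)$ is the probability that two standard Gaussians of correlation $\rho$ both lie in a given half-line of measure $\mu$.

As in \cite{KO}, the function $\theta\mapsto\mu-\Gamma_{\cos\theta}(\mu)$ is subadditive and increasing on $[0,\pi/2]$, and it equals $\mu(1-\mu)$ at $\pi/2$. It is therefore at least $\theta\mu(1-\mu)/\pi$. Since $\arccos(1-\varepsilon)\ge\sqrt{2\varepsilon}$,
\begin{equation}\label{eq:gauss}
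2\big(\mu-\Gamma_{1-\varepsilon}(\mu)\big)\ge\tfrac12\sqrt\varepsilon\,\mu(1-\mu).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lud}]
Choose a non-zero central element of the form $[Y_1,Y_2]$ in $\fr v$, and let $s=\exp[Y_1,Y_2]$. Since $s$ is central, $\dist(x,sx)=m>0$ does not depend on $x$. Since $s^q$ is the commutator of $e^{\sqrt qY_1}$ and $e^{\sqrt qY_2}$, we have $\dist(I,s^q)=O(\sqrt q)$. Given $\delta>0$, we can thus choose $q$ and a chain $\omega_0=I,\dots,\omega_q=s^{-q}$ with steps of length at most $\delta$. The points $z_a=s^a\omega_a$ are then indexed by $\Z_q$, and $\dist(z_{a+1},sz_a)\le\delta$. Let $D>0$ bound their mutual distances. We choose $\varepsilon$ small in terms of these data, and then $\gamma\le\varepsilon\zeta^2/(4r)$; we may assume $\gamma\le\varepsilon/2$.

Given a Unique Games instance, create a vertex $(v,y)$ for each right vertex $v$ and each $y\in\Z_q^\Sigma$. Draw a random edge $(u,v)$, a second edge $(u,v')$ independently given $u$, and a pair $y,y'$ as above. These distributions define two families of edges.
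\begin{itemize}
\item \emph{Shift edges} $\big((v,y+\mathbf 1),(v,y)\big)$, with measurement $s$ and total weight $1$.
\item \emph{Link edges} $\big((v,y\circ\pi_{uv}),(v',y'\circ\pi_{uv'})\big)$, with measurement $I$ and total weight $\Lambda=\delta/(\varepsilon D)$.
\end{itemize}
If a labeling $\sigma$ has value at least $1-\gamma$, then $x(v,y)=z_{y_{\sigma(v)}}$ has cost at most $\delta+\Lambda(\varepsilon+2\gamma)D\le3\delta$. We show that if the value is at most $\gamma$, then every configuration costs more than $m/4$. As $\delta$ is arbitrary, this proves the proposition.

Suppose that $x$ costs at most $m/4$. Then shift edges of total weight at least $\frac12$ have residual length at most $m/2$, and so their endpoints are at least $m/2$ apart. Take a Poisson process on $V$, with intensity such that a ball of radius $m/4$ is empty with probability $\frac12$. Let $\phi(x)\in\{0,1\}$ indicate that the open ball of this radius about $x$ is empty. Then $\Pr[\phi(x)\ne\phi(x')]$ equals $\frac12$ when $\dist(x,x')\ge m/2$, and it is always at most $\beta\dist(x,x')$, for a constant $\beta$.

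Put $f_v(y)=\phi(x(v,y))$, with mean $\mu_v$. We have $\Pr_y[f_v(y+\mathbf 1)\ne f_v(y)]\le4\mu_v(1-\mu_v)$. Averaging over $v$ and $\phi$ gives $\Ex\,\mu_v(1-\mu_v)\ge\frac1{16}$. Let $f_u(y)$ be the average of $f_v(y\circ\pi_{uv})$ over the edges at $u$, and let $\mu_u$ be its mean. By concavity, $\Ex\,\mu_u(1-\mu_u)\ge\frac1{16}$.

Fix $\phi$, and call $u$ influential if $f_u$ has an influence of degree at most $r$ that exceeds $\zeta$. Label such a $u$ by that coordinate. Influences are convex, so on a fraction at least $\zeta/2$ of the edges at $u$, the matching coordinate of $f_v$ has such an influence of at least $\zeta/2$. Each $f_v$ has at most $2r/\zeta$ such coordinates; label $v$ by a random one. Since the value is at most $\gamma$, the probability that $u$ is influential is at most $4r\gamma/\zeta^2\le\varepsilon$.

Given $u$, the function $\phi$ separates the ends of a link edge with probability $2(\mu_u-\Ex f_u(y)f_u(y'))$. By \eqref{eq:moo} and \eqref{eq:gauss}, the overall probability of separation is at least $\sqrt\varepsilon/32-3\varepsilon$. On the other hand, it is at most $\beta m/(4\Lambda)=\beta mD\varepsilon/(4\delta)$. For small $\varepsilon$ this is a contradiction.
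\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadgets}}\label{app:gadgets}

Let $\mathcal S$ be a set of commuting homogeneous elements of $\fr n$. Let $\fr c$ be its centralizer, and let $\fr d=\fr d(\mathcal S)$ be the centralizer of $\fr c$. Both are graded, and $\mathcal S\subset\fr d\subset\fr c$, so $\fr d$ is abelian. We first build a component whose ends can slide along the first layer of $\fr d$, and in no other direction.

\begin{lemma}\label{lem:slider}
Let $p>1$, $T\ge1$ and $\theta>0$, and let $\Omega\subset\mathcal N$ be compact. There is a connected instance with two end vertices, called a \emph{slider} for $\mathcal S$, with the following properties.
\begin{enumerate}[(a)]
\item If the ends are $e^W$ and $e^{W+Q}$, with $W\in\fr d$ and $Q\in\fr d\cap\fr n_1$, then the cost can be made at most $\norm Q^p+1$.
\item If the cost is at most $T^p$, then the ends $g,g'$ satisfy $\hn{g^{-1}g'}\le cT$, where $c$ depends only on $\mathcal N$. If moreover $g\in\Omega$, then in exponential coordinates they are within $\theta$ of a pair as in (a) with $\norm Q\le T$.
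\end{enumerate}
\end{lemma}
\begin{proof}
Take a path of $J$ edges, each with measurement $I$ and weight $J^{p-1}$. In case (a), equal steps cost $\norm Q^p$. If the path costs at most $T^p$, then the lengths $\hn{\cdot}$ of its steps have sum at most $T$ and maximum at most $TJ^{1/p-1}$. The first bound gives the first claim in (b). If all the vertices lie in the abelian group $\exp\fr d$, the logarithms of the steps add up. The $l$th component of their sum then has norm at most $T(TJ^{1/p-1})^{l-1}$. Since $p>1$, we can fix $J$ so that the components with $l\ge2$ have total norm less than $\theta/2$.

To keep the vertices near $\exp\fr d$, choose a homogeneous basis of $\fr c$. At each vertex, and for each basis element $Z$, of degree $i$ say, add a loop with measurement $\exp(\eta^iZ)$ and weight $\eta^{-p(1-1/(2\kappa))}$, where $0<\eta<1$. Its residual at $g$ is $\exp(\eta^i\Ad(g)^{-1}Z)$. For $g\in\exp\fr d$ this has length $O(\eta)$, so the loop's cost tends to $0$ with $\eta$. For $g\notin\exp\fr d$, some $\Ad(g)^{-1}Z$ has a non-zero component of degree $l>i$. The length is then at least a positive multiple of $\eta^{i/l}\ge\eta^{1-1/\kappa}$. So the cost tends to infinity, uniformly on compact sets disjoint from $\exp\fr d$. In case (b) all vertices lie in a compact set that does not depend on $\eta$. Hence both claims hold for small $\eta$.
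\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadgets}]
\emph{The choice of $a$ and $\ell$.} If $\kappa=2$, choose $a,Y'\in\fr n_1$ with $[a,Y']\ne0$, and put $j=1$. If $\kappa\ge3$, then $(\ad a)^2\ne0$ for some $a\in\fr n_1$. Indeed, otherwise $[x,[y,z]]$ would be alternating on $\fr n_1$, and the Jacobi identity would give $\fr n_3=0$. In this case choose a homogeneous $Z$ with $(\ad a)^2Z\ne0$ and $(\ad a)^3Z=0$. Put $Y'=[a,Z]$, and let $j$ be its degree. In both cases
\[ Y'\in\fr n_j,\qquad Y=[a,Y']\ne0,\qquad[a,Y]=0 . \]
Define $\ell(Q)=[Q,Y']$, so that $\ell(a)=Y$. Every $Q\in\fr d(\{a\})$ commutes with the kernel of $\ad a$. So there is a constant $c_a>0$ with
\begin{equation}\label{eq:key}
\norm{[Q,W]}\le c_a\norm Q\,\norm{[a,W]}\qquad\text{for all }Q\in\fr d(\{a\}),\ W\in\fr n .
\end{equation}
We take $c_0=1/(2c_a)$.

\emph{The order of the parameters.} Each gadget consists of sliders and of a bounded number of further edges, which depend on a small $\varphi>0$. The intended configurations will have cost at most a constant $c_m$, independent of all the parameters other than $m$. It suffices to prove the conclusions for configurations of cost at most $T^p=c_m/\varepsilon^2$, and then to multiply the weights by $\varepsilon/c_m$. For fixed $T$ and $\varphi$, the ports and the ends of the sliders lie in a compact set that does not depend on $\theta$. We choose $\theta$ last. By compactness, we may therefore assume that the ends of each slider have exactly the form in Lemma~\ref{lem:slider}(a), provided that we prove the conclusions with errors that tend to zero with $\varphi$. Implied constants in these error terms may depend on $T$ and $m$.

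\emph{Gadget (a) for $\kappa\ge3$.} Join the anchor to the port by a slider for $\{a\}$. The port is then $e^Q$, with $Q\in\fr d(\{a\})\cap\fr n_1$. Add at the port a loop with measurement $\exp(\varphi(Z+\frac12Y'))$ and weight $\varphi^{-p/j}$. The component of degree $j+1$ of its residual is
\[ \tfrac\varphi2\big([Q,[Q,Z]]-\ell(Q)\big). \]
For $Q\in\{0,a\}$, this component and all higher ones vanish. The length is then $O(\varphi^{1/j})$, so the cost is bounded. Conversely, a length of at most $T\varphi^{1/j}$ gives $\ell(Q)=[Q,[Q,Z]]+O(\varphi^{1/j})$. Since $Q$ commutes with $a$, we have $[a,[Q,Z]]=\ell(Q)$. By \eqref{eq:key},
\begin{equation}\label{eq:isolated}
\norm{\ell(Q)}\le c_a\norm Q\,\norm{\ell(Q)}+o(1).
\end{equation}
So $\norm Q\le c_0$ implies $\ell(Q)=o(1)$, as required.

\emph{Gadget (a) for $\kappa=2$.} Let $a'=a+\varphi Y'$. Join the anchor to the port $e^Q$ by a slider for $\{a\}$, and to a new vertex $e^{Q'}$ by a slider for $\{a'\}$. Join these two vertices by an edge with measurement $e^{-\varphi Y'/2}$ and weight $\varphi^{-p}$. The two components of the residual $e^{-Q}e^{-\varphi Y'/2}e^{Q'}$ are
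\[ Q'-Q-\tfrac\varphi2Y'\qquad\text{and}\qquad-\tfrac12[Q,Q']+\tfrac\varphi4\big(\ell(Q)+\ell(Q')\big). \]
For $Q=ra$ and $Q'=ra'$ with $r\in\{0,1\}$, they are $(r-\frac12)\varphi Y'$ and $0$, so the cost is bounded. Conversely, a length of at most $T\varphi$ gives $Q'=Q+O(\varphi)$ and $[Q,Q']=\varphi\ell(Q)+O(\varphi^2)$. Since $Q'$ commutes with $a'$, we have $[a,Q']=\varphi\ell(Q')$. Applying \eqref{eq:key} with $W=Q'$ gives \eqref{eq:isolated} again.

\emph{Gadget (b).} Here all sliders are for $\{a,Y\}$. Introduce vertices $y_t,x_t$ for $1\le t\le m$. Let $x_0=I$ and $y_{m+1}=e^{\varphi Y}$ be fixed; a vertex with a prescribed value is simulated by the anchor, by adjusting the adjacent measurements. For $1\le t\le m+1$, join $x_{t-1}$ to $y_t$ by a slider. Put $\nu=1/(j+1-1/\kappa)$. For $1\le t\le m$, add
\begin{itemize}
\item an edge with residual $g_t^{-1}y_t$ and weight $\varphi^{-p/(j+1)}$, and
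\item an edge with residual $\varrho_t=x_t^{-1}e^{-\varphi Y'}y_t$ and weight $\varphi^{-p\nu}$.
\end{itemize}

Suppose that $g_t=e^{r_ta}$, with $r_t\in\{0,1\}$ and $\sum r_t=1$. Let $s_t=r_1+\dots+r_t$, and take
\[ y_t=\exp(r_ta+s_{t-1}\varphi Y),\qquad x_t=\exp(r_ta+s_t\varphi Y). \]
Each slider moves by $0$ or $\pm a$, and $\hn{g_t^{-1}y_t}=O(\varphi^{1/(j+1)})$. Moreover,
\[ \varrho_t=e^{-s_t\varphi Y}\,e^{-\varphi(Y'-r_tY)}\,e^{s_{t-1}\varphi Y}. \]
In the Baker--Campbell--Hausdorff expansion of this product, the linear term is $-\varphi Y'$. Every other non-zero term is a bracket of $i\le\kappa$ factors $\varphi Y$ or $\varphi Y'$, at least one of which is $\varphi Y'$. So each term has size $O(\varphi^i)$ and degree at most $i(j+1)-1$, for some $1\le i\le\kappa$. Hence $\hn{\varrho_t}=O(\varphi^\nu)$, and the total cost is bounded.

Conversely, suppose that the cost is at most $T^p$. Modulo degrees above $j+1$,
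\[ x_t^{-1}y_t=\varrho_t\exp\big(\varphi Y'-\varphi\ell(y_t^{(1)})\big). \]
The elements $x_t$ and $y_t$ lie in the abelian group $\exp\fr d(\{a,Y\})$. Comparing components of degree $j+1$, and using $\hn{\varrho_t}\le T\varphi^\nu$ and $\nu(j+1)>1$, we get
\[ y_t^{(j+1)}-x_t^{(j+1)}=\varrho_t^{(j+1)}+\tfrac\varphi2[\varrho_t^{(1)},Y']-\varphi\ell(y_t^{(1)})=-\varphi\ell(y_t^{(1)})+o(\varphi). \]
The sliders give $y_t^{(j+1)}=x_{t-1}^{(j+1)}$, so summing over $t$ yields $\varphi Y=\varphi\sum_t\ell(y_t^{(1)})+o(\varphi)$. Finally, $y_t^{(1)}=g_t^{(1)}+O(\varphi^{1/(j+1)})$. Therefore $\sum_t\ell(g_t^{(1)})=\ell(a)+o(1)$.
\end{proof}

\end{document}
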